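# An Exact Condition for Global Stabilizability of Converters on Classes of Linear Grids, Attained by Current Source Virtual Oscillator Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine which steady-state requirements on current-limited converters are compatible with global stability. The setting is a class of stable linear networks with stiff sources, defined by a convex set of admittances, and a Lipschitz power–voltage specification. Some continuous controller meets the specification and is almost globally stable for all source voltages, on each grid of the class, if and only if the convex hull of the specification's incremental admittances avoids that set. The controller may be centralized or grid-forming. Whenever the condition holds, a decentralized generalization of dispatchable current source virtual oscillator control (dCVOC) is globally asymptotically stable for any number of converters, given ideal current tracking and an explicit bound on the gains and the frequency uncertainty. We derive sharp grid strength thresholds for constant-power dispatch and for low voltage ride through (LVRT).

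**Index Terms**—Grid-following, virtual oscillator control, global stability, fundamental limits, short circuit ratio, low voltage ride through.

## I. Introduction

A grid-connected converter is expected to deliver its dispatched power, support the voltage during faults, and respect its current limit. On grids with a low short circuit ratio (SCR), grid-following (GFL) converters often lose stability while trying to do so. It matters for both control design and grid codes whether the cause is the controller or the requirements themselves.

Most available results certify a chosen controller. Decentralized criteria based on passivity, numerical ranges and Davis–Wielandt shells are surveyed in [2]. Scaled relative graphs have been used to include constant-power loads [3], and small-gain arguments give regions of attraction for several converters [4]. Global or almost global guarantees exist for an adaptive phase-locked loop (PLL) on one converter [5] and for grid-forming (GFM) dispatchable virtual oscillator control [6], [7]. When such a criterion fails, a better controller might still succeed. Controller-independent limits are known in the small-signal regime, through nonminimum-phase zeros [8].

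Zhuang et al. [1] recently introduced dCVOC, a GFL dual of the control in [6], and stated global stability for one converter on a quasi-static line. Their converter gives up constant power: its steady-state output is proportional to the squared voltage. This raises two questions. Which steady-state behaviors can be made globally stable at all? Can a GFM or centralized controller achieve more of them than a GFL controller?

We answer both for classes of linear networks with stiff sources, with stability required for every vector of source voltages. Theorem III.4 gives an explicit necessary and sufficient condition on a Lipschitz specification. If it fails, some two-converter network of the class defeats every continuous controller, even one that knows the grid and the sources. If it holds, a generalized dCVOC works on each network of the class, including line dynamics, current limits and frequency adaptation within an explicit window. In this setting, therefore, grid-following operation costs nothing in global stabilizability. Section III-C applies the results to dispatch and LVRT.

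Several ingredients have earlier origins. Unique solvability of nonlinear circuits was studied by Sandberg and Willson [9], and monotonicity of power flow in [10]. The absence of continuous sections is a classical obstruction to stabilization [11]. Synchronization behind a virtual impedance appears in [12]. We also use Minty's passage from monotone to nonexpansive maps [13] and Krasovskii's idea of a Lyapunov function built from the velocity [14]. Our proofs do not rely on those of [1].

## II. The Control Architecture of Generalized dCVOC

### A. The Grid and the Specification

Consider $n$ converters with ratings $m_k>0$. Their terminal voltages and output currents $u_k,i_k\in\mathbb C$ are expressed in their own per-unit systems, in a frame rotating at the constant grid frequency $\omega_g$. Norms on $\mathbb C^n$ and operator norms refer to $\langle x,x'\rangle=\sum_k m_k\bar x_kx'_k$. With $v=di/dt$, a *grid* is a system

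$$
u=e+Zi+\eta,\qquad \dot x_g=A_gx_g+B_gv,\qquad \eta=C_gx_g+L_gv, \tag{1}
$$

where $e\in\mathbb C^n$ is the constant Thévenin voltage, $A_g$ is Hurwitz, and $Z$ is invertible. We write $Y=Z^{-1}$, and $\ell$ for the $H_\infty$ norm from $v$ to $\eta$. Every stable rational impedance with at most a simple pole at infinity has a realization of this form. The quasi-static model of [1] has $\ell=0$.

A *grid class* is a nonempty open convex set $\mathcal Y\subset\{G-\mathrm jB:G,B>0\}$ with $t\mathcal Y\subset\mathcal Y$ for all $t\ge1$. A *$\mathcal Y$-grid* is a grid, with any ratings, such that $\langle x,Yx\rangle\in\mathcal Y$ whenever $\|x\|=1$. The main example is

$$
\mathcal Y(\sigma,\kappa)=\{G-\mathrm jB:\ B>\sigma,\ 0<G<\kappa B\},\qquad \sigma\ge0,\quad 0<\kappa\le\infty .
$$

It covers every network of lines with $0<R/X<\kappa$ whose generalized SCR [15], computed from the line susceptances, exceeds $\sigma$. Indeed, $\langle x,Yx\rangle$ is the sum of the line admittances weighted by the squared voltage drops.

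A *specification* consists of a current limit $i_{\max}$ and finitely many converter types. Each type has a nonempty set $\mathcal R\subset(0,\infty)$ of voltage magnitudes and a required steady-state power $s(r)=p(r)+\mathrm jq(r)$ for $r\in\mathcal R$, with $|s(r)|\le i_{\max}r$. Equivalently, the required current is

$$
h(u)=\overline{s(|u|)/u}\quad\text{on}\quad \mathcal U=\{u\in\mathbb C:|u|\in\mathcal R\}. \tag{2}
$$

Outside $\mathcal U$, only the current limit applies. We write $h_k,\mathcal U_k$ for the data of converter $k$ and apply such maps to vectors componentwise. The set of *incremental admittances*, taken over all types, is

$$
\mathcal D=\left\{\frac{h(u)-h(u')}{u-u'}:\ u,u'\in\mathcal U,\ u\ne u'\right\}. \tag{3}
$$

The specification is *Lipschitz* if $K=\sup_{d\in\mathcal D}|d|$ is finite.

### B. From dCVOC to Generalized dCVOC

In dCVOC, the current rotates at an adapted frequency and relaxes toward a linear function of the voltage. We replace that function by a nonlinear map of the voltage behind a virtual impedance $z_v\in\mathbb C$. In the stationary frame, the controller is

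$$
\begin{aligned}
i_k^{\rm ref}&=H_k(u_k-z_vi_k),\\
\frac{di_k}{dt}&=\mathrm j(\omega_0+\operatorname{sat}\xi_k)\,i_k+k_p(i_k^{\rm ref}-i_k),\\
\dot\xi_k&=k_I\,\Im(\bar i_k\,i_k^{\rm ref})-k_a(\xi_k-\operatorname{sat}\xi_k),
\end{aligned}\tag{4}
$$

where $k_p,k_I,k_a>0$ and $\operatorname{sat}$ clips to $[-W,W]$. Each $H_k:\mathbb C\to\mathbb C$ commutes with rotations, is $\Lambda$-Lipschitz, and satisfies $|H_k|\le i_{\max}$. As in [1], the inner current loop is ideal. Only local measurements are used.

For $z_v=0$ and $H(u)=u/S$ below the current limit, the second line of (4) is the dCVOC current equation, with gain and rotation angle set by $k_p/S$. The third line is its PLL integrator, with an extra factor $|i_k|$ and an anti-windup term.

We say that (4) *implements* the specification if

$$
\Lambda|z_v|<1,\qquad H_k(u-z_vh_k(u))=h_k(u)\quad\text{for all }u\in\mathcal U_k. \tag{5}
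$$

In that case $i=H_k(u-z_vi)$ has exactly one solution $i$ for each $u$, and this solution is $h_k(u)$ when $u\in\mathcal U_k$.

## III. The Stability Analysis

### A. The Equilibrium and Its Global Stability

Define $\rho=\Lambda\|Z-z_vI_n\|$ and $\epsilon=k_Ii_{\max}^2/k_p^2$.

**Proposition III.1 (Global stability).** *Assume $|\omega_g-\omega_0|<W$ and*

$$
\rho+2\Lambda\ell\,(k_p+W)+2\epsilon<1. \tag{6}
$$

*Then, for every $e$, the equation $i=H(e+Zi-z_vi)$ has a unique solution $i_s$. The system (1), (4) is well posed, and the set of states with $|i_k|\le i_{\max}$ for all $k$ is forward invariant. On this set, the compact set of equilibria*

$$
\mathcal A_e=\{i=i_s,\ x_g=0,\ |\xi_k|\le W\text{ for all }k,\ \xi_k=\omega_g-\omega_0\text{ whenever }i_{s,k}\ne0\}
$$

*is globally asymptotically stable.*

The proof is in Appendix A. The set $\mathcal A_e$ is a single point unless some converter carries no current, in which case its frequency is undetermined. Condition (6) does not involve $n$, $e$ or the operating point. On a quasi-static grid, $W$ is arbitrary.

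### B. The Limit for Arbitrary Controllers

We now allow any continuous controller. A *closed loop* consists of semiflows $\Phi_e^t$, $e\in\mathbb C^n$, on a closed subset $\mathcal X$ of a Euclidean space, together with an output $(u,i)$ depending on the state and on $e$. The semiflows and the output are jointly continuous in their arguments. This covers dynamic, GFM and centralized controllers, including those that know the grid and measure $e$.

**Definition III.2.** Fix a grid and the type of each converter. The specification is *stabilizable* on this grid if there is a closed loop that has, for every $e\in\mathbb C^n$, a nonempty compact set $\mathcal A_e$ with two properties:

1. $\mathcal A_e$ is asymptotically stable and attracts a dense subset of $\mathcal X$.
2. The output has a constant value $(u_s,i_s)$ on $\mathcal A_e$. It satisfies $u_s=e+Zi_s$ and $|i_{s,k}|\le i_{\max}$, and $i_{s,k}=h_k(u_{s,k})$ whenever $u_{s,k}\in\mathcal U_k$.

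Additional unstable equilibria are permitted, and the controller may remove unwanted equilibria altogether. One might therefore expect a second power flow solution to be harmless. It is not.

**Proposition III.3 (Obstruction).** *If a specification, Lipschitz or not, is stabilizable on a grid, then $F(u)=u-Zh(u)$ is injective on $\mathcal U_1\times\dots\times\mathcal U_n$.*

The proof is in Appendix B. Our main result shows that, over a grid class, this is the only obstruction.

**Theorem III.4 (Exact condition).** *For a Lipschitz specification and a grid class $\mathcal Y$, the following are equivalent.*

*(a) The specification is stabilizable on every $\mathcal Y$-grid with two converters, for every choice of their types.*

*(b) $\operatorname{conv}\mathcal D\cap\mathcal Y=\emptyset$.*

*(c) There is an angle $\theta$ with $c:=\inf_{y\in\mathcal Y}\Re(e^{\mathrm j\theta}y)\ge0$ such that, for every type, the real functions defined by*

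$$
a(r)+\mathrm jb(r)=cr-e^{-\mathrm j\theta}s(r)/r
$$

*satisfy, for all $r,r'\in\mathcal R$,*

$$
a(r)\ge0,\qquad (r^2-r'^2)\big(a(r)^2-a(r')^2\big)\ge\big(r'b(r)-rb(r')\big)^2. \tag{7}
$$

*(d) On every $\mathcal Y$-grid, with any number of converters of any types, the controller (4) can be tuned to implement the specification and to satisfy the hypotheses of Proposition III.1.*

*For the tuning in (d), take any $\mu>0$ such that $\Re\langle x,e^{\mathrm j\theta}Yx\rangle\ge(c+\mu)\|x\|^2$ for all $x$. There are maps $H_k$, depending only on the type and on $\theta,c,\mu$, such that (5) holds with*

$$
z_v=\frac{e^{\mathrm j\theta}}{2(c+\mu)},\qquad \rho\le\Lambda|z_v|=\frac{K}{\sqrt{K^2+4\mu(c+\mu)}}<1. \tag{8}
$$

The proof is in Appendix C. The tuning needs only the margin $\mu$, a bound on $\ell$, and a window $(\omega_0-W,\omega_0+W)$ that contains $\omega_g$ and satisfies (6). When $\ell>0$, a small margin forces low gains and a narrow window.

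If $\mathcal R$ is an interval, (7) is equivalent to

$$
a\ge0,\qquad \frac{d(a^2)}{dr}\ge\frac{r^3}{2}\left(\frac{d}{dr}\frac br\right)^2\quad\text{almost everywhere}. \tag{9}
$$

To obtain (9), let $r'\to r$ in (7). Conversely, for $r'<r$, Cauchy–Schwarz and (9) give

$$
\left(\frac{b(r)}r-\frac{b(r')}{r'}\right)^2\le\big(a(r)^2-a(r')^2\big)\int_{r'}^r\frac{2\,dt}{t^3},
$$

which is (7).

The quadratic law $s=s_0r^2$ of [1], imposed below the current limit, has $\mathcal D=\{\bar s_0\}$. It passes the test whenever $\bar s_0\notin\mathcal Y$, which explains its tolerance of weak grids.

Quadratic laws also show that (a) needs two converters. The types $s=r^2$ and $s=\mathrm jr^2$ each pass the test for $\mathcal Y(0,\infty)$. Together they fail, because the segment from $1$ to $-\mathrm j$ meets the class.

### C. The Thresholds for Dispatch, LVRT and Current Limitation

*1) Dispatch.* For constant power, the threshold is exact on each individual network. We take the dispatched apparent powers as ratings, and call a grid *reciprocal* if $\operatorname{diag}(m_k)Y$ is symmetric.

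**Corollary III.5 (Constant power).** *Suppose converter $k$ must deliver a constant $s_k$, with $|s_k|=1$, whenever $|u_k|\ge r_1$, and let $i_{\max}\ge1/r_1$. On a reciprocal grid, put $\underline\sigma=1/\|Z\|$.*

- *If $\underline\sigma<1/r_1^2$, the specification is not stabilizable.*
- *If $\underline\sigma>1/r_1^2$, it is implemented with $\rho<1$ by $z_v=0$ and*

$$
H_k(u)=\frac{\bar s_k\,u}{\max\{|u|,r_1\}^2}. \tag{10}
$$

*Proof.* The map (10) is bounded by $1/r_1$ and has Lipschitz constant $1/r_1^2$. This gives the second claim.

For the first, let $M=\operatorname{diag}(m_k)$. The Autonne–Takagi theorem [16] factors the complex symmetric matrix $M^{1/2}YM^{-1/2}$ as $Q\Sigma Q^\top$, with $Q$ unitary and $\Sigma$ the diagonal matrix of singular values. Hence $Yx=\underline\sigma\bar x$ for some $x\ne0$. For $t>0$, solve

$$
u_k-u_k'=tx_k,\qquad u_ku_k'=-s_k/\underline\sigma .
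$$

As $t\to0$, both $|u_k|$ and $|u_k'|$ tend to $\underline\sigma^{-1/2}>r_1$. For small $t$, (2) then gives $h(u)-h(u')=\underline\sigma t\bar x=Y(u-u')$. Thus $F(u)=F(u')$, and Proposition III.3 applies. ∎

The number $1/r_1^2$ is familiar from the singularity of the power flow Jacobian [8] and from the gain of a constant-power load [3]. The corollary identifies it as the boundary of global stabilizability.

*2) LVRT.* Write $s(r)/r=i_d(r)+\mathrm ji_q(r)$ for the active and reactive currents. Consider one type that delivers $s=p>0$ for $r\ge r_1$. On $[r_0,r_1]$, with $0<r_0<r_1$, a grid code prescribes a nonincreasing Lipschitz function $i_q$ with $i_q(r_1)=0$. The designer chooses a Lipschitz function $i_d\ge0$ with $i_d(r_1)=p/r_1$, within the current limit.

**Corollary III.6 (Dispatch with LVRT).** *Assume $(pr/r_1^2)^2+i_q(r)^2\le i_{\max}^2$ on $[r_0,r_1]$. Some choice of $i_d$ makes the specification stabilizable on all $\mathcal Y(\sigma,\infty)$-grids if and only if*

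$$
\sigma\ge\max\left\{\frac p{r_1^2},\ \frac{i_q(r_0)}{r_0}\right\}. \tag{11}
$$

*In that case $i_d(r)=pr/r_1^2$ is such a choice.*

*Proof.* For this class, $c\ge0$ forces $\theta\in[0,\pi/2]$ modulo $2\pi$. Then $c=\sigma\sin\theta$ and $a=(\sigma r-i_q)\sin\theta-i_d\cos\theta$.

Suppose (b) and (c) hold. The constant-power range puts the circle $|d|=p/r_1^2$ in the closure of $\mathcal D$, so $\sigma\ge p/r_1^2$. The inequality $a(r_1)\ge0$ excludes $\theta=0$. Then $a(r_0)\ge0$ gives $\sigma r_0\ge i_q(r_0)$.

Conversely, assume (11) and take $\theta=\pi/2$, so that $a=\sigma r-i_q$ and $b=i_d$. On $[r_0,r_1]$, $a$ is nonnegative and increasing, and $b/r$ is constant for the stated choice. For $r>r_1$, (9) reads $\sigma\ge p/r^2$. Hence (9) holds throughout. ∎

Thus the rule of [1], active current proportional to voltage, attains the optimal threshold for this class. It only needs to be applied below $r_1$.

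*3) Current limitation.* Two common practices already fail for one converter on one line.

**Corollary III.7 (Incompatible rules).** *Let $n=1$ and $Z=R_g+\mathrm jX_g$.*

*(i) If $|h(r')|>|h(r)|$ for some $r'<r$ in $\mathcal R$, then for every impedance angle there is a line on which the specification is not stabilizable.*

*(ii) Let $k_l>0$ and $r_0=r_1-i_{\max}/k_l>0$. Suppose that, for $r$ near $r_0$, the specification gives priority to reactive current:*

$$
i_q=\min\{i_{\max},\,k_l(r_1-r)\},\qquad i_d=\sqrt{i_{\max}^2-i_q^2}.
$$

*Then it is not stabilizable on any line with $R_g>0$ and $0\le X_g<r_0/i_{\max}$.*

*Proof.* (i) As $\delta$ runs over $[0,2\pi]$, the incremental admittance $(h(r)-h(r')e^{\mathrm j\delta})/(r-r'e^{\mathrm j\delta})$ winds once around zero. It therefore takes every argument. If $Y$ equals any one of its values, $F$ is not injective.

(ii) Near $r_0$ we have

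$$
|F(r)|^2=r^2-2r(R_gi_d+X_gi_q)+|Z|^2i_{\max}^2 .
$$

At $r_0$, the left derivative is $2(r_0-X_gi_{\max})>0$ and the right derivative is $-\infty$. Hence $|F(r)|=|F(r')|$ for some $r\ne r'$. Since $F$ commutes with rotations, it is not injective.

In both cases Proposition III.3 applies. ∎

The LVRT rule in [1] aims to drive the current to its limit during a sag. If this is imposed in steady state, and the limit exceeds the current at nominal voltage, part (i) shows that global stability cannot hold on all lines, even lossless ones. Part (ii) applies to arbitrarily strong grids.

## IV. Numerical Examples

The following values are evaluations of the formulas above. No simulations are reported.

Let $r_1=0.9$ and $i_{\max}=1.2$. The threshold of Corollary III.5 is $1/0.81\approx1.235$. Consider any 50 Hz network of lines with a common $R/X$ ratio and $\underline\sigma\ge1.5$. Then $\ell\le\|Z\|/\omega_g$, and (10) gives $\rho\le0.824$. For $k_p=20\ \mathrm{s^{-1}}$, $W=\pi\ \mathrm{rad/s}$ and $\epsilon=0.025$, the left side of (6) is below $0.997$. This one tuning is globally stable for any number of converters and any frequency deviation below 0.5 Hz. Every converter whose steady-state voltage is at least 0.9 pu delivers exactly its setpoint.

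Table I evaluates (11) for $p=1$ and $i_q=k_l(0.9-r)$. For deep sags, the reactive current requirement sets the threshold.

**Table I. Smallest $\sigma$ permitting stabilization on all $\mathcal Y(\sigma,\infty)$-grids**

| LVRT gain $k_l$ | Lowest specified voltage $r_0$ | Threshold |
|---|---|---|
| 1.5 | 0.5 | 1.235 |
| 2.0 | 0.5 | 1.6 |
| 1.5 | 0.2 | 5.25 |

## V. Conclusion

For linear grids with stiff sources, and stability required at all source voltages, we have shown the following.

1. A Lipschitz specification is stabilizable on a grid class exactly when it satisfies (7). Networks with two converters already decide the question.
2. Whenever any continuous controller succeeds on the class, the decentralized GFL controller (4) succeeds too, under the gain and frequency bound (6). Its stability is global, and it respects the current limit at all times.
3. Constant-power dispatch has a sharp threshold on each reciprocal network. Dispatch with LVRT has the sharp threshold (11) over grids with unrestricted $R/X$, under the current headroom assumed in Corollary III.6.

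The negative results assert failure at some source voltage, with the Thévenin voltages varying independently. They do not estimate how large the failing set is, and they do not cover discontinuous switching logic. Response speed, DC-link dynamics and operation without stiff sources remain to be studied.

## Appendix A: Proof of Proposition III.1

Put $\xi_s=\omega_g-\omega_0$, $w_k=\operatorname{sat}\xi_k-\xi_s$, $\gamma=k_p\epsilon$ and $\lambda=k_p\Lambda\ell$. Then $|w_k|<2W$, and (6) gives $\lambda<1/2$ and $\rho<1$. The contraction theorem yields the unique $i_s$. Products such as $wi$ are componentwise.

*Step 1: Well-posedness.* In the grid frame,

$$
v=\mathrm jwi+k_p(i^{\rm ref}-i),\qquad i^{\rm ref}=H(e+Zi-z_vi+C_gx_g+L_gv). \tag{12}
$$

Since $\|L_g\|\le\ell$, the right side of the first equation is a $\lambda$-contraction in $v$. Thus $v$ is a locally Lipschitz function of the state and of $e$, and it vanishes on $\mathcal A_e$.

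We have $\frac d{dt}|i_k|^2\le2k_p|i_k|(i_{\max}-|i_k|)$, so the current limits are invariant. Then $v$ is bounded by (12), $x_g$ is bounded because $A_g$ is Hurwitz, and $\xi$ is bounded by the anti-windup term. Solutions therefore exist for all $t\ge0$. The state and the signals $v,\eta,i^{\rm ref},w$ are Lipschitz in time. Derivatives below are taken almost everywhere.

*Step 2: An integral estimate.* Suppose that $|i_k|^2\le\vartheta_ki_{\max}^2$ on $[0,T]$, for constants $0<\vartheta_k\le1$. Define

$$
\tau_k=\frac{\Im(\bar i_kv_k)}{|i_k|},\qquad \beta_k=\tau_k-|i_k|w_k,\qquad \psi_k=\vartheta_k\beta_k,
$$

with $\tau_k=0$ when $i_k=0$. Then $|\tau_k|\le|v_k|$. By (12), $k_p\Im(\bar i_ki_k^{\rm ref})=|i_k|\beta_k$, so

$$
\dot\xi_k=\frac{\gamma}{i_{\max}^2}|i_k|\beta_k-k_a(\xi_k-\operatorname{sat}\xi_k). \tag{13}
$$

Almost everywhere, $\dot w_k$ is either zero or the first term on the right of (13). Hence $|\dot w_ki_k|\le\gamma|\psi_k|$.

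Let $U(\xi)=\int_{\xi_s}^{\xi}(\operatorname{sat}\zeta-\xi_s)\,d\zeta\ge0$. Because $w_k(\xi_k-\operatorname{sat}\xi_k)\ge0$,

$$
i_{\max}^2\vartheta_k^2\,\frac{d}{dt}U(\xi_k)\le\gamma\vartheta_k^2(\tau_k-\beta_k)\beta_k\le\gamma\big(|v_k||\psi_k|-\psi_k^2\big).
$$

Differentiating (12) gives

$$
\dot v=\mathrm jwv+\mathrm j\dot wi+k_p\Big(\frac{di^{\rm ref}}{dt}-v\Big),\qquad \Big\|\frac{di^{\rm ref}}{dt}\Big\|\le\rho\|v\|+\Lambda\|\dot\eta\|.
$$

Set $V=\frac12\|v\|^2+i_{\max}^2\sum_km_k\vartheta_k^2U(\xi_k)$. Since $\Re\langle v,\mathrm jwv\rangle=0$, we obtain

$$
\dot V\le-k_p(1-\rho)\|v\|^2+k_p\Lambda\|v\|\|\dot\eta\|+\gamma\big(2\|v\|\|\psi\|-\|\psi\|^2\big), \tag{14}
$$

$$
\|\dot v\|\le\big(2W+k_p(1+\rho)\big)\|v\|+\gamma\|\psi\|+k_p\Lambda\|\dot\eta\|. \tag{15}
$$

Write $\|\cdot\|_T$ for the $L^2[0,T]$ norm. The constants $C_0,C_1,C_2$ below are independent of $T$, $\vartheta$ and the solution. The signal $\dot\eta$ is the output of the linear system in (1) with input $\dot v$ and initial state $\dot x_g(0)$. Therefore $\|\dot\eta\|_T\le\ell\|\dot v\|_T+C_0|\dot x_g(0)|$. With (15), this gives

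$$
k_p\Lambda\|\dot\eta\|_T\le\frac{\lambda}{1-\lambda}\Big[\big(2W+k_p(1+\rho)\big)\|v\|_T+\gamma\|\psi\|_T\Big]+C_1|\dot x_g(0)|.
$$

Integrate (14), apply Cauchy–Schwarz, and insert this bound. By (6), the coefficient of $-\|v\|_T^2$ is

$$
\frac{k_p\big(1-\rho-2\Lambda\ell(k_p+W)\big)}{1-\lambda}>\frac{2\gamma}{1-\lambda}.
$$

It follows that

$$
V(T)-V(0)\le-\gamma\left[\frac{2\|v\|_T^2}{1-\lambda}-\frac{2-\lambda}{1-\lambda}\|v\|_T\|\psi\|_T+\|\psi\|_T^2\right]+C_1|\dot x_g(0)|\,\|v\|_T .
$$

The quadratic form in brackets is positive definite, because $(2-\lambda)^2\le4<8(1-\lambda)$. Young's inequality now yields

$$
V(T)+\|v\|_T^2+\|\psi\|_T^2\le C_2\big(V(0)+|\dot x_g(0)|^2\big). \tag{16}
$$

*Step 3: Distance from the equilibrium current.* We have $\|i^{\rm ref}-i_s\|\le\rho\|i-i_s\|+\Lambda\|\eta\|$, and $\Re\langle i-i_s,\mathrm jwi\rangle=\Re\langle i-i_s,\mathrm jwi_s\rangle$. Taking the real inner product of (12) with $i-i_s$ gives

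$$
k_p(1-\rho)\|i-i_s\|\le\|v\|+k_p\Lambda\|\eta\|+\min\{\|wi\|,\|wi_s\|\}. \tag{17}
$$

*Step 4: Attraction.* Take every $\vartheta_k=1$. By (16), $v$ and $\beta$ are square integrable. So is $wi$, since $|w_ki_k|\le|v_k|+|\beta_k|$. Being Lipschitz in time, $v$ and $wi$ tend to zero. Hence $x_g$ and $\eta$ tend to zero, and (17) gives $i\to i_s$.

If $i_{s,k}\ne0$, then $w_k\to0$, so $\xi_k\to\xi_s$. For the other indices, the first term on the right of (13) tends to zero, so $\xi_k$ approaches $[-W,W]$.

*Step 5: Stability.* Let $\mathcal N=\{k:i_{s,k}=0\}$ and let $\alpha>0$ be small. Put $\vartheta_k=\alpha^2/i_{\max}^2$ on $\mathcal N$ and $\vartheta_k=1$ elsewhere. Start within distance $\alpha^2$ of $\mathcal A_e$. Then $V(0)+|\dot x_g(0)|^2=O(\alpha^4)$.

As long as $|i_k|\le\alpha$ for all $k\in\mathcal N$, (16) gives $V=O(\alpha^4)$, uniformly in time. Thus $v$, $x_g$ and $\eta$ are $O(\alpha^2)$. So is $\xi_k-\xi_s$ for $k\notin\mathcal N$, because $U$ is convex and equals $\frac12(\xi-\xi_s)^2$ near $\xi_s$. By (17), $i-i_s=O(\alpha^2)$.

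For small $\alpha$, the value $|i_k|=\alpha$ is therefore never reached on $\mathcal N$, and these bounds hold for all time. Finally, (13) keeps $\xi_k$ within $O(\alpha^2)$ of $[-W,W]$ for $k\in\mathcal N$. The trajectory remains within $O(\alpha^2)$ of $\mathcal A_e$. ∎

## Appendix B: Proof of Proposition III.3

*Step 1: The steady state is continuous in $e$.* Fix $e$ and $\alpha>0$. Let $\mathcal B_\delta$ be the compact set of states within distance $\delta$ of $\mathcal A_e$. Choose $\delta>0$ such that trajectories of $\Phi_e$ from $\mathcal B_\delta$ stay in $\mathcal B_{\alpha/2}$ and converge to $\mathcal A_e$. By stability and compactness the convergence is uniform, so $\Phi_e^T(\mathcal B_\delta)\subset\mathcal B_{\delta/2}$ for some $T>0$.

For all $e'$ close enough to $e$, trajectories of $\Phi_{e'}$ from $\mathcal B_\delta$ stay in $\mathcal B_\alpha$ on $[0,T]$ and lie in $\mathcal B_\delta$ at time $T$. By iteration they stay in $\mathcal B_\alpha$ forever. One of them converges to $\mathcal A_{e'}$, since $\mathcal B_\delta$ has nonempty interior in $\mathcal X$. Hence $\mathcal A_{e'}$ meets $\mathcal B_\alpha$. As $\alpha$ is arbitrary and the output is continuous, $i_s(e')\to i_s(e)$ as $e'\to e$.

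*Step 2: Every specified operating point is the attracting one.* Fix $u\in\prod_k\mathcal U_k$. The map $i\mapsto i_s(u-Zi)$ sends the compact convex set $\{i:|i_k|\le i_{\max}\text{ for all }k\}$ continuously into itself. By Brouwer's theorem it has a fixed point $i$.

For $e=u-Zi$ we get $i_s(e)=i$ and $u_s(e)=e+Zi=u$. The specification then forces $i=h(u)$, so $e=F(u)$. Thus $u_s(F(u))=u$ for all such $u$, and $F$ is injective. ∎

## Appendix C: Proof of Theorem III.4

*(a) ⇒ (b).* Suppose $\operatorname{conv}\mathcal D$ contains some $y_0\in\mathcal Y$. By Carathéodory's theorem, $y_0$ lies in a possibly degenerate triangle with vertices in $\mathcal D$. The ray $\{ty_0:t\ge1\}$ lies in $\mathcal Y$ and meets an edge of this triangle. Since $\mathcal Y$ is open, there is a point

$$
y=\alpha d_1+(1-\alpha)d_2\in\mathcal Y,\qquad d_1,d_2\in\mathcal D,\quad 0<\alpha<1 .
$$

For $k=1,2$, choose a type and points $u_k,u_k'\in\mathcal U_k$ with $\Delta_k=u_k-u_k'\ne0$ and $h_k(u_k)-h_k(u_k')=d_k\Delta_k$. Put

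$$
\zeta=1+\frac{\alpha(y-d_1)}{Ny},\qquad y_2=d_2-\frac{d_2-y}{\zeta}.
$$

As $N\to\infty$, $\zeta\to1$ and $y_2\to y$. Fix $N>0$ with $\zeta\ne0$ and $y_2\in\mathcal Y$. Rotating $u_2$ and $u_2'$ together does not change $d_2$, so we may arrange $\nu\Delta_2=\zeta\Delta_1$ for some real $\nu>0$.

Take the ratings $m_1=\alpha$ and $m_2=(1-\alpha)\nu^2$, and define $Y$ by

$$
\langle x,Yx\rangle=\alpha y|x_1|^2+(1-\alpha)y_2|\nu x_2|^2+Ny|x_1-\nu x_2|^2. \tag{18}
$$

This network has one line from each converter to a source, and a tie line with an ideal transformer of ratio $\nu$. For $\|x\|=1$, (18) is a nonnegative combination of $y$ and $y_2$ with total weight at least one. It therefore lies in $\mathcal Y$. In particular $Y$ is invertible, and we have a $\mathcal Y$-grid.

Using $\alpha(y-d_1)=(1-\alpha)(d_2-y)$, we compute

$$
(Y\Delta)_1=\Big(y+\frac{Ny(1-\zeta)}{\alpha}\Big)\Delta_1=d_1\Delta_1,\qquad
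(Y\Delta)_2=\Big(y_2+\frac{Ny(\zeta-1)}{(1-\alpha)\zeta}\Big)\Delta_2=d_2\Delta_2 .
$$

Hence $F(u)=F(u')$. By Proposition III.3, (a) fails.

*(b) ⇔ (c).* Since $\mathcal Y$ is open and convex, the separation theorem shows that (b) holds exactly when, for some $\theta$,

$$
\Re(e^{\mathrm j\theta}d)\le c=\inf_{y\in\mathcal Y}\Re(e^{\mathrm j\theta}y)\qquad\text{for all }d\in\mathcal D. \tag{19}
$$

If $c$ is finite, it is nonnegative, because $t\mathcal Y\subset\mathcal Y$ for $t\ge1$.

Let $f(u)=cu-e^{\mathrm j\theta}h(u)$. Then (19) says that $\Re[(u-u')\overline{(f(u)-f(u'))}]\ge0$ for every type and all $u,u'\in\mathcal U$. For $u=re^{\mathrm j\delta}$ we have $\overline{f(u)}=(a+\mathrm jb)e^{-\mathrm j\delta}$. With primes denoting values at $u'$, the expression equals

$$
ra+r'a'-\Re\Big[e^{\mathrm j(\delta'-\delta)}\big(r'a+ra'+\mathrm j(r'b-rb')\big)\Big].
$$

It is nonnegative for all angles exactly when

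$$
ra+r'a'\ge|r'a+ra'+\mathrm j(r'b-rb')| .
$$

For $r=r'$ this says $a\ge0$. Given $a,a'\ge0$, squaring yields the second inequality of (7).

*(c) ⇒ (d).* The numerical range of $Y$ is a compact subset of the open half-plane $\Re(e^{\mathrm j\theta}y)>c$, so a margin $\mu>0$ exists. Put $c_1=c+\mu$ and $z_v=e^{\mathrm j\theta}/(2c_1)$. For $i=Yx$,

$$
\|Zi-z_vi\|^2=\|x\|^2-\frac{\Re\langle x,e^{\mathrm j\theta}Yx\rangle}{c_1}+|z_v|^2\|i\|^2\le|z_v|^2\|i\|^2 .
$$

Thus $\|Z-z_vI_n\|\le|z_v|$. For $d\in\mathcal D$, (19) gives

$$
|1-z_vd|^2\ge\mu/c_1+|z_vd|^2 .
$$

For each type, $u\mapsto u-z_vh(u)$ is therefore injective on $\mathcal U$. The relation $H(u-z_vh(u))=h(u)$ defines $H$ on a rotation-invariant set, where it commutes with rotations. Its difference quotients are $d/(1-z_vd)$, and

$$
\frac{|z_vd|}{|1-z_vd|}\le\frac{|d|}{\sqrt{|d|^2+4\mu c_1}}\le\frac{K}{\sqrt{K^2+4\mu c_1}} .
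$$

So $H$ is $\Lambda$-Lipschitz, with $\Lambda$ as in (8).

Kirszbraun's theorem [17] states that a $\Lambda$-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a $\Lambda$-Lipschitz extension to the whole space. Take such an extension $\tilde H$, replace it by the average

$$
z\mapsto\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm j\delta}\tilde H(e^{\mathrm j\delta}z)\,d\delta ,
$$

and project the result onto the disc of radius $i_{\max}$. Both operations preserve the Lipschitz bound and the original values. The resulting map commutes with rotations, respects the current limit, and satisfies (5) and (8). Since $\rho<1$, condition (6) holds for sufficiently small positive $k_p$, $W$ and $\epsilon$, with $\omega_0$ chosen within $W$ of $\omega_g$.

*(d) ⇒ (a).* By Step 1 of Appendix A, the system (1), (4) is a closed loop in the sense of Section III-B. Proposition III.1 and (5) give both properties of Definition III.2. ∎
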